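# A SHORT CONVERGENCE PROOF FOR TENSOR-REGULARIZED MULTI-VIEW TIME-SERIES CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem for DTMVC, a recent method for clustering multi-view time series. Its solver runs block majorization–minimization inside an inexact augmented Lagrangian loop. The theorem states that the inner loops are finite, the accepted iterates are bounded, the splitting residual vanishes, and all primal accumulation points are stationary. Most of the original proof estimates the gradients left at the end of a sweep, which requires an analysis of a discontinuous weight rule. We examine each iterate through the sweep that starts from it. One inequality between function values then gives both descent and stationarity, and no gradient residual has to be estimated. The argument recovers the full theorem for the unchanged algorithm and invokes no general convergence result.

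## 1 INTRODUCTION

DTMVC (Anonymous, 2027) clusters multi-view time series by learning view embeddings $F_v$, alignments $R_v$, a common embedding $H$, and view weights $\boldsymbol\alpha$. Its solver adds an auxiliary tensor $\mathcal J$ and updates these blocks cyclically, in the order just listed. An inner iterate $\Theta^t$ can be studied through either adjacent sweep:

$$
\begin{aligned}
\text{Incoming:}\quad&\Theta^{t-1}\to\Theta^t, &&\text{the matrix updates use }(\boldsymbol\alpha^{t-1},\mathcal J^{t-1}),\\
\text{Outgoing:}\quad&\Theta^{t}\to\Theta^{t+1}, &&\text{the matrix updates use }(\boldsymbol\alpha^{t},\mathcal J^{t}).
\end{aligned}
$$

The main task in the convergence theorem is to show that the Riemannian gradients at $\Theta^t$ become small.

The original proof uses the incoming sweep, and this creates two difficulties. Each block's optimality condition must be carried past all later updates by a separate perturbation estimate. In addition, the weights are discontinuous in the view energies. With two views and weight exponent $2$, the energies $(\epsilon,2\epsilon)$ and $(2\epsilon,\epsilon)$ give weights $(2/3,1/3)$ and $(1/3,2/3)$ for every $\epsilon>0$. The original proof therefore establishes uniform continuity of a weighted gradient map, with cases according to which energies vanish.

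The outgoing sweep avoids both difficulties, because its matrix updates use the weights and tensor of $\Theta^t$ itself. Our contributions are:

- We place the three kinds of matrix update under one comparison inequality. For the cubic loss, it follows from a one-line polynomial identity.
- We deduce inner termination by taking a limit in that inequality. No bound on the steps of $H$, $HH^\top$, $\boldsymbol\alpha$, or $\mathcal J$ is needed, and neither is any continuity property of the weight rule.
- We obtain every conclusion of the original theorem. The same proof permits any minimizing choice of weights and a zero proximal parameter for $H$.

## 2 Related Work

**Block descent methods.** The only earlier proof of Theorem 1 known to us is in Anonymous (2027, Appendix B). The model, algorithm, curvature constant, and theorem all come from that paper. Our inner argument adapts a classical technique, which passes to the limit in the inequality defining a block minimizer (Tseng, 2001; Razaviyayn et al., 2013). These works and Grippo & Sciandrone (2000) also show that some blocks can be exempted from uniqueness or strict convexity assumptions. Sufficient decrease for linearized proximal steps on nonconvex sets is standard as well (Bolte et al., 2014).

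On manifolds, Peng & Vidal (2023) analyze block majorization–minimization (MM) for differentiable objectives, assuming unique surrogate minimizers. Li et al. (2023) treat smooth objectives on products of Stiefel manifolds, assuming a quadratic majorization gap in every block. In DTMVC, the objective is nonsmooth, the $H$-subproblem is invariant under rotations of the columns, and the weight subproblem may have many solutions. We therefore argue directly.

**Augmented Lagrangian methods.** Xu et al. (2024) bound the multipliers of a Riemannian augmented Lagrangian method by identifying them as subgradients of a Lipschitz function. Treating bounded and unbounded penalties separately is customary for adaptive penalty rules (Andreani et al., 2008). Anonymous (2027) uses both arguments, and our outer analysis is a condensed form of theirs. The substantive simplification concerns the inner loop.

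## 3 Problem Formulation

**Notation.** Inner products and unmarked norms are Frobenius, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_\infty$ is the largest absolute row sum. Let $\mathrm{St}(p,c)=\{X\in\mathbb R^{p\times c}:X^\top X=I_c\}$. Its tangent projection at $X$ is
$$\Pi_X(Z)=Z-\tfrac12X(X^\top Z+Z^\top X),$$
and $\operatorname{grad}_X=\Pi_X\nabla_X$. For a third-order tensor, write $\mathcal W(u,w,z)=\langle\mathcal W,u\otimes w\otimes z\rangle$. Cauchy–Schwarz gives $|\mathcal W(u,w,z)|\le\|\mathcal W\|\|u\|\|w\|\|z\|$.

### 3.1 Clustering Objective

Fix $2\le c<n$, $V\ge2$, $r>1$, and $\beta,\gamma,\lambda\ge0$. From the trajectories of view $v$, DTMVC builds a symmetric matrix $\Delta_v\in\mathbb R^{n\times n}$ and a symmetric tensor $\mathcal W_v\in\mathbb R^{n\times n\times n}$. We use only their symmetry. For $F=[f_1,\dots,f_c]$, the view energy is

$$
E_v(F)=\tfrac12\langle F,\Delta_vF\rangle-b_{2,v}+\beta\Big(\sqrt c\,\|\mathcal W_v\|-\sum_{j=1}^c\mathcal W_v(f_j,f_j,f_j)\Big),\tag{1}
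$$

where $b_{2,v}$ is half the sum of the $c$ smallest eigenvalues of $\Delta_v$.

The *matrix blocks* are $F_v,H\in\mathrm{St}(n,c)$ and $R_v\in\mathrm{St}(c,c)$. The weights $\boldsymbol\alpha$ lie in the probability simplex $\Sigma\subset\mathbb R^V$. Thus $x=(\{F_v\},\{R_v\},H,\boldsymbol\alpha)$ ranges over a compact product $\Omega$. Put $P_v=F_vF_v^\top$, $P_H=HH^\top$, $N_p=V(V-1)/2$, and

$$
M_\times=\frac1{2N_p}\sum_{u<v}(P_uP_v+P_vP_u),\qquad
q(x)=\sum_v|\alpha_v|^rE_v(F_v)-\gamma\operatorname{Tr}(H^\top M_\times H).
$$

Since $r>1$, the function $q$ is $C^1$ on the ambient space.

Let $\widetilde{\mathcal F}(x)\in\mathbb R^{n\times c\times V}$ have frontal slices $F_vR_v$. Let $g=\lambda\|\cdot\|_{\mathrm{TNN}}$, where the tensor nuclear norm is the average nuclear norm of the slices after an unnormalized Fourier transform in the third mode. The DTMVC problem is

$$
\min_{x\in\Omega}\ q(x)+h(x),\qquad h=g\circ\widetilde{\mathcal F}.\tag{2}
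$$

### 3.2 KKT Conditions and Stationarity

The split problem minimizes $q(x)+g(\mathcal J)$ over $\Theta=(x,\mathcal J)$, subject to $x\in\Omega$ and $\widetilde{\mathcal F}(x)=\mathcal J$. Its Lagrangian is
$$L(\Theta,\mathcal Y)=q(x)+g(\mathcal J)+\langle\mathcal Y,\widetilde{\mathcal F}(x)-\mathcal J\rangle,$$
and its KKT conditions at $x\in\Omega$ are

$$
\widetilde{\mathcal F}(x)=\mathcal J,\qquad-\nabla_xL\in N_\Omega(x),\qquad\mathcal Y\in\partial g(\mathcal J).\tag{3}
$$

Here $N_\Omega$ is the normal cone. The middle condition means that $\operatorname{grad}_XL=0$ for each matrix block $X$ and that $\langle\nabla_{\boldsymbol\alpha}q,\boldsymbol a-\boldsymbol\alpha\rangle\ge0$ for all $\boldsymbol a\in\Sigma$.

A point $x\in\Omega$ is *first-order stationary* for (2) if

$$
0\in\nabla q(x)+\widehat\partial h(x)+N_\Omega(x).\tag{4}
$$

The Fréchet subdifferential $\widehat\partial h(x)$ consists of all $\zeta$ with $h(x')\ge h(x)+\langle\zeta,x'-x\rangle-o(\|x'-x\|)$. It is contained in the limiting subdifferential, so (4) implies the stationarity condition of Anonymous (2027).

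## 4 Optimization

We recall the solver of Anonymous (2027, Algorithm 1). Outer iteration $s$ fixes a multiplier $\mathcal Y^s$ and a penalty $\rho_s>0$, and works with

$$
\Lambda(\Theta)=L(\Theta,\mathcal Y^s)+\frac{\rho_s}2\|\widetilde{\mathcal F}(x)-\mathcal J\|^2.\tag{5}
$$

### 4.1 Block Updates

Write $\mathcal U=\mathcal Y^s/\rho_s$, let $B_v$ be the $v$th frontal slice of $\mathcal J-\mathcal U$, and put $S_{-v}=\sum_{u\ne v}P_u$. Define

$$
\begin{aligned}
G_v&=\alpha_v^r\nabla E_v(F_v)-\frac\gamma{N_p}(P_HS_{-v}+S_{-v}P_H)F_v-\rho_sB_vR_v^\top,\\
\ell_v&=\alpha_v^r\big(\|\Delta_v\|_\infty+6\beta\|\mathcal W_v\|\big)+\frac{4\gamma}V,\qquad
\tau_v=\ell_v+\epsilon_\tau\max\{1,\ell_v\}.
\end{aligned}\tag{6}
$$

A *sweep* makes the following assignments from top to bottom, always using the latest values:

$$
\begin{aligned}
F_v&\leftarrow\mathrm{Polar}(\tau_vF_v-G_v),&&v=1,\dots,V,\\
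R_v&\leftarrow\mathrm{Polar}(\rho_sF_v^\top B_v+\eta_RR_v),&&v=1,\dots,V,\\
H&\leftarrow\mathrm{TopEig}_c(\gamma M_\times+\eta_HP_H),\\
\alpha_v&\leftarrow E_v(F_v)^{-1/(r-1)}\Big/\sum\nolimits_uE_u(F_u)^{-1/(r-1)},&&v=1,\dots,V,\\
\mathcal J&\leftarrow\mathrm{tSVT}_{\lambda/\rho_s}(\widetilde{\mathcal F}+\mathcal U).
\end{aligned}\tag{7}
$$

If some energies are zero, $\boldsymbol\alpha$ is instead uniform on those views. For any thin SVD $A=U\operatorname{diag}(\sigma)W^\top$, we set $\mathrm{Polar}(A)=UW^\top$. The map $\mathrm{TopEig}_c$ chooses $c$ orthonormal eigenvectors with the largest eigenvalues, and $\mathrm{tSVT}_\nu$ soft-thresholds the singular values of each Fourier slice by $\nu$. Appendix A identifies the subproblem solved by each assignment.

### 4.2 Two-Level Scheme

The solver starts from $x^0\in\Omega$, $\mathcal J^0=\widetilde{\mathcal F}(x^0)$, and $\mathcal Y^0=0$. Outer iteration $s$ repeats (7), beginning at the last accepted point. After each sweep it computes

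$$
\widehat{\mathcal Y}=\mathcal Y^s+\rho_s(\widetilde{\mathcal F}-\mathcal J),\qquad
\mathcal S(\Theta)=\max_X\|\operatorname{grad}_XL(\Theta,\widehat{\mathcal Y})\|=\max_X\|\operatorname{grad}_X\Lambda(\Theta)\|.\tag{8}
$$

The maxima run over matrix blocks, and $\widehat{\mathcal Y}$ is held constant when differentiating $L$. The last equality is the chain rule.

The first sweep with $\mathcal S\le\varepsilon_s:=\varepsilon_0\xi^s$ is accepted and defines $(\Theta^{s+1},\mathcal Y^{s+1})=(\Theta,\widehat{\mathcal Y})$. With $e_s=\|\widetilde{\mathcal F}(x^s)-\mathcal J^s\|$, the penalties satisfy $\rho_1=\rho_0$ and, for $s\ge1$,

$$
\rho_{s+1}=\begin{cases}\rho_s,&e_{s+1}\le\theta e_s,\\ \kappa\rho_s,&\text{otherwise.}\end{cases}\tag{9}
$$

Here $\varepsilon_0>0$, $\xi,\theta\in(0,1)$, and $\kappa>1$. The solver stops once $e_{s+1}$ and the accepted value of $\mathcal S$ meet given tolerances.

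### 4.3 Convergence

**Theorem 1** (Anonymous, 2027). *Fix symmetric $\Delta_v$ and $\mathcal W_v$, and parameters $r>1$, $\beta,\gamma,\lambda\ge0$, and $\rho_0,\eta_R,\eta_H,\epsilon_\tau>0$. Run the scheme above with exact updates. Then each inner loop is finite. If the outer sequence is infinite, then:*

1. *$(\Theta^s,\mathcal Y^s)$ is bounded and $e_s\to0$.*
2. *Every accumulation point $(x^\star,\mathcal J^\star)$ of $(\Theta^s)$ satisfies (3) with some multiplier $\mathcal Y^\star$.*
3. *Every such $x^\star$ is first-order stationary for (2).*

The proof is in Appendix B. It never uses the outer stopping test, so it also covers runs in which that test is omitted, and it shows that positive tolerances are met in finite time. It applies without change when $\eta_H=0$ or when ties in the weight subproblem are broken arbitrarily.

## 5 Conclusion

We proved the DTMVC convergence theorem from one comparison inequality for the matrix updates. Comparing with the current block shows that the steps of $F_v$ and $R_v$ vanish. Comparing with an arbitrary feasible block shows that the Riemannian gradients vanish at every inner accumulation point. The steps of $H$, $\boldsymbol\alpha$, and $\mathcal J$ need no control, because no matrix update follows them within a sweep. This removes both the blockwise residual estimates and the continuity analysis of the weights from the original proof.

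## A Detailed Optimization

For completeness, we check that the formulas in (7) solve the subproblems for which they were designed. We use two published facts.

- For symmetric $A$, the maximum of $\langle Z,AZ\rangle$ on $\mathrm{St}(n,c)$ is the sum of the $c$ largest eigenvalues, attained at $\mathrm{TopEig}_c(A)$ (Fan, 1949).
- For $\nu\ge0$, the tensor $\mathrm{tSVT}_\nu(\mathcal D)$ minimizes $\nu\|\mathcal Z\|_{\mathrm{TNN}}+\frac12\|\mathcal Z-\mathcal D\|^2$ over $\mathcal Z$ (Lu et al., 2020).

When a block is updated, let $\varphi$ denote $\Lambda$ as a function of that block, with all other blocks at their current values. Completing the square in (5) gives

$$
\Lambda=q(x)+g(\mathcal J)+\frac{\rho_s}2\sum_v\|F_vR_v-B_v\|^2-\frac{\rho_s}2\|\mathcal U\|^2.\tag{A.1}
$$

**Updating $F_v$, $R_v$, and $H$.** The new values minimize the following functions over feasible $Z$:

$$
\begin{aligned}
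F_v:&\quad m(Z):=\varphi(F_v)+\langle G_v,Z-F_v\rangle+\tfrac{\tau_v}2\|Z-F_v\|^2,\\
R_v:&\quad\varphi(Z)+\tfrac{\eta_R}2\|Z-R_v\|^2,\\
H:&\quad\varphi(Z)+\tfrac{\eta_H}2\|ZZ^\top-P_H\|^2.
\end{aligned}\tag{A.2}
$$

Indeed, let $A$ be the corresponding matrix argument in (7). Up to constants on the feasible set, the first two functions equal $-\langle A,Z\rangle$ and the third equals $-\langle Z,AZ\rangle$. Fan's principle handles the third. For the first two, an SVD gives $\langle A,Z\rangle=\sum_j\sigma_ju_j^\top Zw_j\le\sum_j\sigma_j$, with equality at $\mathrm{Polar}(A)$.

**Updating $\boldsymbol\alpha$ and $\mathcal J$.** Both updates minimize $\varphi$ exactly. For $\mathcal J$, this follows from (A.1) and the second fact. For $\boldsymbol\alpha$, Fan's principle applied to $-\Delta_v$ and the identity $\|\sum_jf_j^{\otimes3}\|=\sqrt c$ show that $E_v\ge0$ on $\mathrm{St}(n,c)$. Hence $\sum_v\alpha_v^rE_v$ is nonnegative and convex on $\Sigma$. If an energy is zero, the update attains the value zero. Otherwise it makes all partial derivatives $r\alpha_v^{r-1}E_v$ equal, which gives a minimum on $\Sigma$.

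## B Proof of Theorem 1

*Proof.* Lemma 2 below shows that the inner loops are finite. Suppose the outer sequence is infinite. The exact weight and tensor updates end each sweep, and the weight subproblem does not involve $\mathcal J$. Their optimality conditions and the acceptance test therefore give, at $(\Theta,\mathcal Y)=(\Theta^{s+1},\mathcal Y^{s+1})$,

$$
\max_X\|\operatorname{grad}_XL\|\le\varepsilon_s,\qquad
\langle\nabla_{\boldsymbol\alpha}q,\boldsymbol a-\boldsymbol\alpha\rangle\ge0,\qquad
g(\mathcal Z)\ge g(\mathcal J)+\langle\mathcal Y,\mathcal Z-\mathcal J\rangle\tag{T1.1}
$$

for all $\boldsymbol a\in\Sigma$ and all tensors $\mathcal Z$. The last inequality restates $0\in\partial_{\mathcal J}\Lambda=\partial g(\mathcal J)-\widehat{\mathcal Y}$.

**Boundedness and feasibility.** As a multiple of a norm, $g$ is $K$-Lipschitz for some $K\ge0$. Taking $\mathcal Z=\mathcal J+\mathcal Y$ in (T1.1) gives $\|\mathcal Y\|^2\le K\|\mathcal Y\|$. Since $\mathcal Y^0=0$, we have for every $s$

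$$
\|\mathcal Y^s\|\le K,\qquad e_{s+1}=\|\mathcal Y^{s+1}-\mathcal Y^s\|/\rho_s\le2K/\rho_s.
$$

If the penalty increases infinitely often, then $\rho_s\to\infty$. Otherwise, (9) gives $e_{s+1}\le\theta e_s$ for all large $s$. In both cases $e_s\to0$. Since $\Omega$ is compact, $x^s$ is bounded, and hence so is $\mathcal J^s$.

**KKT conditions.** Given a primal accumulation point, choose a subsequence along which $(x^s,\mathcal J^s,\mathcal Y^s)\to(x^\star,\mathcal J^\star,\mathcal Y^\star)$. Then $x^\star\in\Omega$ and $\widetilde{\mathcal F}(x^\star)=\mathcal J^\star$. Every expression in (T1.1) is continuous in $(\Theta,\mathcal Y)$, so (T1.1) holds at the limit with $0$ in place of $\varepsilon_s$. This proves (3).

**Stationarity.** Taking $\mathcal Z=\widetilde{\mathcal F}(x)$ in the limiting inequality gives

$$
h(x)\ge h(x^\star)+\langle\mathcal Y^\star,\widetilde{\mathcal F}(x)-\widetilde{\mathcal F}(x^\star)\rangle\qquad\text{for all }x.
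$$

The right side is smooth and agrees with $h$ at $x^\star$, so its gradient $\zeta$ there belongs to $\widehat\partial h(x^\star)$. Since $\nabla_xL=\nabla q(x^\star)+\zeta$ at the limit, (3) implies (4). $\square$

**Lemma 1.** *Suppose a sweep changes a matrix block from $X$ to $X^+$, and let $\varphi$ be as in Appendix A. Then*

$$
\varphi(X^+)+\mu\|X^+-X\|^2\le\varphi(Z)+C\|Z-X\|^2\qquad\text{for all feasible }Z,\tag{L1.1}
$$

*where $\mu=\epsilon_\tau/2$ for $F_v$, $\mu=\eta_R/2$ for $R_v$, and $\mu=0$ for $H$. The constant $C$ depends only on the data and parameters.*

*Proof.* For $R_v$, this is the minimality in (A.2), with any $C\ge\eta_R/2$. For $H$, it follows from (A.2) with any $C\ge2\eta_H$, because

$$
\|ZZ^\top-XX^\top\|=\|(Z-X)Z^\top+X(Z-X)^\top\|\le2\|Z-X\|.
$$

For $X=F_v$, put $D=Z-X$, and let $f_j,z_j,d_j$ be the columns of $X,Z,D$. By symmetry of $\mathcal W_v$,

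$$
\mathcal W_v(z_j,z_j,z_j)-\mathcal W_v(f_j,f_j,f_j)-3\mathcal W_v(f_j,f_j,d_j)=\mathcal W_v(2f_j+z_j,d_j,d_j).
$$

Up to constants on the feasible set, the consensus term of $\varphi(Z)$ is $-\frac\gamma{N_p}\langle P_HZ,S_{-v}Z\rangle$, and the penalty in (A.1) is the linear function $-\rho_s\langle B_vR_v^\top,Z\rangle$. Therefore

$$
\varphi(Z)-\varphi(X)-\langle G_v,D\rangle
=\frac{\alpha_v^r}2\langle D,\Delta_vD\rangle
-\alpha_v^r\beta\sum_j\mathcal W_v(2f_j+z_j,d_j,d_j)
-\frac\gamma{N_p}\langle P_HD,S_{-v}D\rangle.
$$

We have $\|\Delta_v\|_2\le\|\Delta_v\|_\infty$ by symmetry, $\|2f_j+z_j\|\le3$, and $\|S_{-v}\|_2/N_p\le2/V$. So the right side is at most $\frac{\ell_v}2\|D\|^2$ in absolute value. Apply this bound at $X^+$ and at $Z$, and use that $X^+$ minimizes $m$:

$$
\varphi(X^+)+\frac{\tau_v-\ell_v}2\|X^+-X\|^2\le m(X^+)\le m(Z)\le\varphi(Z)+\frac{\tau_v+\ell_v}2\|Z-X\|^2.
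$$

By (6), $\tau_v-\ell_v\ge\epsilon_\tau$, and $\tau_v+\ell_v$ is uniformly bounded because $0\le\alpha_v\le1$. $\square$

**Lemma 2.** *Fix $s$, and let $\Theta^t$ be the point after $t$ sweeps of that inner loop, continued indefinitely. Then $\mathcal S(\Theta^t)\to0$. In particular, the test $\mathcal S\le\varepsilon_s$ is eventually met.*

*Proof.* **Step 1. Descent.** Taking $Z=X$ in (L1.1) shows that a matrix update lowers $\Lambda$ by at least $\mu\|X^+-X\|^2$. The exact weight and tensor updates do not raise $\Lambda$. The function $\Lambda$ is continuous, and by (A.1) it tends to infinity with $\|\mathcal J\|$, uniformly over the compact set $\Omega$. Hence $(\Theta^t)$ is bounded, and the values of $\Lambda$ after successive block updates decrease to a finite limit $\Lambda_\infty$. Since $\mu>0$ for $F_v$ and $R_v$, the steps of these blocks tend to zero.

**Step 2. Passage to the limit.** Let $\Theta^t\to\bar\Theta$ along a subsequence, so that $\Lambda(\bar\Theta)=\Lambda_\infty$. Fix a matrix block, and consider its update in the sweep that *starts* at $\Theta^t$. Only blocks $F_v$ and $R_v$ can change earlier in this sweep. By Step 1, the full point just before the update therefore also tends to $\bar\Theta$.

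Let $\bar X$ be the chosen block of $\bar\Theta$, and let $\bar\varphi$ be $\Lambda$ as a function of that block, with the others fixed at $\bar\Theta$. The left side of (L1.1) is always at least $\Lambda_\infty$. Taking the limit on the right side with $Z$ fixed gives

$$
\bar\varphi(\bar X)=\Lambda_\infty\le\bar\varphi(Z)+C\|Z-\bar X\|^2\qquad\text{for all feasible }Z.
$$

Thus $\bar X$ minimizes the smooth function on the right over its Stiefel manifold, and the Riemannian gradient of that function vanishes at $\bar X$. The quadratic term has zero gradient there, so $\operatorname{grad}_X\Lambda(\bar\Theta)=0$.

This holds for every matrix block. By (8), the continuous function $\mathcal S$ vanishes at every accumulation point of the bounded sequence $(\Theta^t)$. Hence $\mathcal S(\Theta^t)\to0$. $\square$
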